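# BELIEF PROPAGATION FROM A LABELLED START IS ASYMPTOTICALLY OPTIMAL FOR REAL TIME CLUSTERING IN SPARSE STATIONARY BLOCK MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Motivated by the problem of following groups of similar assets through time, we study filtering in a hidden Markov model whose states are clusterings. Each of $n$ series moves among finitely many clusters according to an independent stationary Markov chain. Each pair yields noisy similarity measurements, with bounded likelihood ratios, at a rate of order $1/n$. The parameters and the initial labels are known. We prove that, for every fixed horizon and as $n\to\infty$, belief propagation matches the exact Bayes filter to any fixed accuracy in time linear in $n$. There is no restriction on the number of clusters or the signal strength, although the static problem is believed to be computationally hard over a wide range of both. We also determine the long-run optimal risk and information rate when no labels are given, and show that with many clusters a labelled start permits tracking far below the Kesten–Stigum threshold.*

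## KEYWORDS

*Clustering, Hidden Markov Models, Belief Propagation, Dynamic Block Models, Mutual Information*

## 1. INTRODUCTION

An investor who treats groups of similar assets as single holdings has to keep those groups up to date. Membership drifts, and the evidence arrives as noisy similarities between pairs of series. Pacchiano and Williams [1] approached this problem with a graphical model in which triangular potentials enforce a valid clustering, and showed that finding its most probable clustering is NP-hard. They also trained a hidden Markov model (HMM) on annotated data for three series, and suggested that an HMM governed by a few fragmentation and coagulation parameters might admit tractable inference.

Having few parameters does not by itself make inference easy. The exact filter, written down for a closely related model by Ferry and Bumgarner [2], has exponentially many coordinates. The static stochastic block model also has very few parameters, yet Decelle et al. [3] predicted that with enough clusters it has a *hard phase*. In this phase, which lies below the Kesten–Stigum threshold, the clusters can be detected by exhaustive search [4] but apparently not in polynomial time. Ghasemian et al. [5] used the non-rigorous cavity method to derive the corresponding threshold, and a belief propagation algorithm, for clusters which change over time.

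Proofs that belief propagation attains the Bayes risk are available in particular static cases. These include two symmetric clusters [6, 7], and several symmetric clusters sufficiently far above the Kesten–Stigum threshold [8]. They rely on uniqueness of a fixed point on a tree, and Gu and Polyanskiy [8] showed that uniqueness can fail with four or more clusters, even with side information.

We show that this obstruction disappears when stationary labels are followed from a labelled start. We assume finitely many labels, independent Markov label paths, sparse measurements with bounded likelihood ratios, and known parameters. The horizon $T$ is arbitrary but is held fixed as $n\to\infty$. Under these assumptions:

1. After $D$ rounds, the prediction risk of belief propagation exceeds that of the exact filter by $O((1+T)/D)$ (Theorem 1).
2. Under an invertibility condition on the measurements, it also recovers the posterior of an individual label at any time up to $T$ (Theorem 2).
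3. The initial labels reduce the optimal risk by only $O(1/T)$. Belief propagation therefore determines the long-run statistical limits of the unlabelled problem as well (Theorem 3).

This confirms the suggestion of [1] for a version of the HMM in which series fragment and coagulate one at a time. We know of no earlier optimality theorem for a sparse block model which covers every number of clusters and every signal strength.

The proof rests on a conservation law. By stationarity, information arrives at the end of the observation window at the same rate as the data reveal label changes at its beginning. A better inference method can only lower the first rate and raise the second. We show that belief propagation obeys the same law as the exact posterior, which leaves no room between them.

The closest precedent is threshold saturation in spatially coupled codes [9], which has also been applied to low-rank estimation [10]. In particular, the device of comparing a fixed point with its translate is borrowed from [11, 12]. In that literature the coupling is designed, whereas here time supplies it.

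Section 2 specifies the model and Section 3 studies the exact filter as a benchmark. Section 4 presents the algorithm and the main theorem. Section 5 gives extensions and limitations, and Section 6 concludes.

## 2. PROBLEM SPECIFICATION

**Definition 1** *Labels.*

Let $Q$ generate an irreducible continuous-time Markov chain on $k\ge2$ labels, with stationary law $\pi$, and put $\gamma=\max_a|Q_{aa}|$. The label paths $\mathbf X=(X_1,\dots,X_n)$ are independent stationary copies of this chain.

**Definition 2** *Measurements.*

Let $\nu$ be a probability measure on a standard Borel space of *marks* $y$. Let $w_y$ be symmetric $k\times k$ matrices, measurable in $y$, with
$$0<w_-\le w_y(a,b)\le w_+<\infty .$$
Given $\mathbf X$, each unordered pair $\{i,j\}$ independently produces a Poisson process of measurements $(s,y)$ with intensity
$$n^{-1}w_y(X_i(s),X_j(s))\,ds\,\nu(dy).$$
We write $Y_t$ for all measurements up to time $t$, each recorded with its pair.

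None of $k,Q,\nu,w$ depends on $n$. We identify a label with the point mass on it and extend $w_y$ bilinearly to vectors. Logarithms are natural, and
$$\kappa(a)=\int w_y(a,\pi)\,\nu(dy),\qquad B=w_+^3/w_-^2 .$$

**Example 1** *Fragmentation and coagulation.*

Label $0$ denotes a singleton and the other $k-1$ labels denote clusters. A series breaks away from its cluster at rate $p>0$, and a singleton joins a uniformly chosen cluster at rate $q>0$. Put $C_{ij}(t)=1$ if $X_i(t)=X_j(t)\ne0$, and $C_{ij}(t)=0$ otherwise. The triangular constraints of [1] then hold automatically.

Each pair is measured at rate $c/n$, giving a similarity in $[0,1]$ with density $f_{C_{ij}(t)}$. The densities $f_0\ne f_1$ are bounded above and away from zero; exponential laws restricted to $[0,1]$ qualify. Thus $\nu$ is Lebesgue measure and each entry of $w_y$ is $cf_0(y)$ or $cf_1(y)$.

With only one possible mark, Definition 2 instead gives a continuous-time dynamic stochastic block model with any positive connection matrix.

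**Definition 3** *Risk.*

Put $\lambda_y(t)=w_y(X_1(t),X_2(t))$, $\phi(u)=u\log u$ and $\ell(u,v)=u\log(u/v)-u+v$. The risk of a forecast $v=(v_y)$ with values in $[w_-,w_+]$ is
$$\mathcal R_t(v)=\tfrac12\,\mathbb E\int\ell(\lambda_y(t),v_y)\,\nu(dy).$$

This measures logarithmic loss relative to a forecaster who sees the labels. If $\hat\lambda=\mathbb E[\lambda(t)\mid\mathcal F]$, then $\mathcal R_t(\hat\lambda)=\frac12\mathbb E\int(\phi(\lambda_y)-\phi(\hat\lambda_y))\,d\nu$. Moreover every $\mathcal F$-measurable forecast satisfies
$$\mathcal R_t(v)-\mathcal R_t(\hat\lambda)=\tfrac12\,\mathbb E\int\ell(\hat\lambda_y,v_y)\,d\nu\ \ge\ \frac1{4w_+}\,\mathbb E\int(\hat\lambda_y-v_y)^2\,d\nu. \tag{1}$$
A forecast with nearly optimal risk is therefore close to the exact posterior forecast.

## 3. THE EXACT FILTER

Let $\mathcal F_t=\sigma(\mathbf X(0),Y_t)$. Write $R_n(t)$ for the least risk at time $t$ given $\mathcal F_t$, and $R_n^\circ(t)$ for the least risk given $Y_t$ alone.

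**Observation 1** *$R_n$ is nondecreasing, $R_n^\circ$ is nonincreasing, and $R_n\le R_n^\circ$.*

*Proof.* By stationarity and the Markov property, $R_n(t)$ is the least risk at time $t+h$ given $\mathbf X[0,h]$ and $Y_{t+h}$. This information includes $\mathcal F_{t+h}$. Similarly, $R_n^\circ(t)$ is the least risk at time $t+h$ given only the measurements in $(h,t+h]$. The last claim is immediate. ∎

We use the classical information formula for Poisson channels [13], whose marked form follows from the likelihood and filtering formulae in [14]. Suppose that, given a process $X$, the data are Poisson with intensity $\lambda(s,z)\,ds\,\rho_s(dz)$. Here $\lambda(s,z)$ is a function of $X(s)$, bounded above and away from zero, and the measures $\rho_s$ have bounded mass. If $\hat\lambda(s,z)$ is the conditional mean of $\lambda(s,z)$ given the data up to $s$, then
$$I(X;\text{data up to }t)=\int_0^t\!\!\int\mathbb E\big[\phi(\lambda(s,z))-\phi(\hat\lambda(s,z))\big]\rho_s(dz)\,ds. \tag{2}$$
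The same holds conditionally on $X(0)$. In particular
$$I_t:=I(\mathbf X;Y_t\mid\mathbf X(0))=(n-1)\int_0^tR_n,\qquad I(\mathbf X;Y_t)=(n-1)\int_0^tR_n^\circ. \tag{3}$$

The next lemma turns any success in explaining the beginning of the window into a lower bound on the risk at its end.

**Lemma 1** *For $0<\delta<T$ and any $\mathcal F_T$-measurable statistic $\xi$,*
$$\delta R_n(T)\ge I(X_1[0,\delta];\xi\mid X_1(0)).$$

*Proof.* Given $\mathbf X[0,\delta]$, the measurements up to $\delta$ are independent of the later paths and measurements, whose law depends only on $\mathbf X(\delta)$. The chain rule and stationarity give
$$I_T=I(\mathbf X[0,\delta];Y_T\mid\mathbf X(0))+I_{T-\delta}. \tag{4}$$
The segments $X_i[0,\delta]$ are independent given $\mathbf X(0)$. Hence the first term on the right is at least
$$\sum_iI(X_i[0,\delta];Y_T\mid\mathbf X(0))=n\,I(X_1[0,\delta];Y_T,\mathbf X(0)\mid X_1(0))\ge n\,I(X_1[0,\delta];\xi\mid X_1(0)).$$
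By (3) and Observation 1, $I_T-I_{T-\delta}\le n\delta R_n(T)$. ∎

## 4. GRAPHICAL MODEL APPROACH

Fix $T>0$. We regard the series as vertices and the measurements in $Y_T$ as edges.

### 4.1. Prediction algorithm

Let $\xi$ be a finite list of triples $(s,y,m)$, consisting of a time, a mark and a probability vector on labels. For a path $x$ put
$$L(x,\xi)=\exp\Big(\int_0^T\big(1-\kappa(x(s))\big)ds\Big)\prod_{(s,y,m)\in\xi}w_y(x(s),m). \tag{5}$$
Let $\Gamma(a,\xi)$ be the law of the chain started at $a$, reweighted by $L(\cdot,\xi)$ and normalised.

**Algorithm 1** *Belief propagation with $D\ge1$ rounds. Inputs: $\mathbf X(0)$ and $Y_T$.*

1. For each measurement $e$, with time $s_e$ and mark $y_e$, and each endpoint $i$, set $m^0_{i\to e}=\exp(s_eQ)(X_i(0),\cdot)$.
2. For $d=0,\dots,D-1$ and each $i$, let $\xi_i^d$ list the triples $(s_e,y_e,m^d_{j\to e})$ over the measurements $e$ joining $i$ to some $j$. Let $m^{d+1}_{i\to e}$ be the marginal at time $s_e$ of $\Gamma(X_i(0),\xi_i^d\setminus e)$.
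3. Output $b_i(s)$, the marginal at time $s$ of $\Gamma(X_i(0),\xi_i^{D-1})$. The forecast for the pair $\{1,2\}$ is $v^D_y=w_y(b_1(T),b_2(T))$.

Each round needs one forward–backward pass per series, with transfer matrices $\exp(u\tilde Q)$, where $\tilde Q=Q-\operatorname{diag}\kappa$. The expected total cost is $O(Dn(1+w_+T))$ operations on $k\times k$ matrices.

### 4.2. The limiting tree

**Definition 4** *Measurement tree.*

The root carries a stationary path $X$ on $[0,T]$, whose law we call $\mathsf P$. The children of a vertex with path $x$ form a Poisson process of triples $(s,y,x')$ with intensity $w_y(x(s),x'(s))\,ds\,\nu(dy)\,\mathsf P(dx')$. Vertices reproduce independently given their paths.

**Lemma 2** *At any fixed depth, the neighbourhoods of series $1$ and $2$, with their paths, times and marks, converge in total variation to two independent measurement trees cut at that depth.*

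*Proof.* Explore breadth first, revealing the measurements of one vertex at a time and the paths of its new neighbours. Suppose that at most $K$ vertices have been found. Each undiscovered path is conditioned only on having no measurement with the vertices already processed. These paths are therefore independent, with density $1+O(K/n)$ relative to $\mathsf P$.

Each is joined to the current vertex with probability $O(1/n)$, and more than once with probability $O(n^{-2})$. By Poisson approximation, the new neighbours have a law within $O(K/n)$ of the offspring law. A further measurement with a vertex already found has probability $O(K/n)$. The cut trees are almost surely finite, so we may let $n\to\infty$ and then $K\to\infty$. ∎

**Lemma 3** *Let $\tau$ be any observation of the tree and put $m_s(\tau)=\mathbb P(X(s)=\cdot\mid\tau)$. For each child of the root, record its time, its mark and the observation $\tau$ of its subtree. Given $X=x$, these records are Poisson with intensity*
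$$w_y(x(s),m_s(\tau))\,ds\,\nu(dy)\,\mathbb P(d\tau).$$
*The list $\xi$ of triples $(s,y,m_s(\tau))$ is sufficient for $X$. The posterior of $X$ given $X(0)$ and the records is $\Gamma(X(0),\xi)$.*

*Proof.* The intensity of subtrees attached at $(s,y)$ is the law of the whole tree weighted by $w_y(x(s),X'(s))$, where $X'$ is the root path of the subtree. Conditioning this weight on $\tau$ gives the stated intensity. Its total mass is $\int_0^T\kappa(x(s))ds$, so the Poisson likelihood is (5). ∎

Let $\mathcal G_d$ record the shape, times, marks and initial labels of the tree down to depth $d$. Put $m^d_s=\mathbb P(X(s)=\cdot\mid\mathcal G_d)$ and let $M^d_s$ be its law. By Lemma 3, Algorithm 1 computes exactly these posteriors on a tree.

The sequence $m^d_s$ is a martingale in $d$. Writing $H$ for entropy and $V_d(s)=\mathbb E\|m^{d+1}_s-m^d_s\|_1^2$, Pinsker's inequality gives
$$\sum_{d\ge0}V_d(s)\le2\sum_{d\ge0}\mathbb E\big[H(m^d_s)-H(m_s^{d+1})\big]\le2\log k. \tag{6}$$
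Let $W$ be the Wasserstein distance between laws of probability vectors, with cost $\|\cdot\|_1$. By Jensen's inequality,
$$W(M^d_s,M^d_t)\le\mathbb E\|m^d_s-m^d_t\|_1\le2\,\mathbb P(X(s)\ne X(t))\le2\gamma|s-t|. \tag{7}$$
This bound holds equally with any other $\sigma$-field in place of $\mathcal G_d$.

### 4.3. A single series

**Definition 5** *Profile.*

A profile is a $W$-continuous family $M=(M_s)$ of laws of probability vectors, each with mean $\pi$. It defines an experiment on $[0,t]$ as follows. Draw a stationary path $X$, and then a Poisson list $\xi$ with intensity $w_y(X(s),m)\,ds\,\nu(dy)\,M_s(dm)$. Put
$$F_t(M)=I(X;\xi\mid X(0)),$$
and let $\mathcal B_t(M)_s$ be the law of the posterior $\mu_s=\mathbb P(X(s)=\cdot\mid X(0),\xi)$.

By Lemma 3, $\mathcal B_T(M^d)=M^{d+1}$.

Let $\Lambda$ be the law of the point mass at a label drawn from $\pi$, which represents perfect knowledge. For signed measures on probability vectors, define the symmetric bilinear form
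$$\langle A,A'\rangle=\iiint\phi(w_y(m,m'))\,\nu(dy)\,A(dm)\,A'(dm'),$$
and put
$$r(A)=\tfrac12\big(\langle\Lambda,\Lambda\rangle-\langle A,A\rangle\big).$$
Thus $r(A)$ is the risk of the forecast formed from two independent posteriors of law $A$. Below, $C$ and implied constants depend only on the model and $T$.

**Lemma 4** *Let $A,A',N,N'$ be laws of probability vectors. Then*
$$|\langle A-A',N-N'\rangle|\le C\,W(A,A')\,W(N,N'). \tag{8}$$
*If $u,u'$ have laws $N,N'$, with $\mathbb E[u'\mid u]=u$ and $V=\mathbb E\|u'-u\|_1^2$, then*
$$|\langle A,N'-N\rangle|\le\tfrac12BV,\qquad|\langle A-A',N'-N\rangle|\le\tfrac32BV\,W(A,A'). \tag{9}$$

*Proof.* The mixed second derivatives of $\phi(w_y(m,m'))$ are bounded. Using independent optimal couplings gives (8).

For (9), put $h=u'-u$ and expand $\phi(w_y(m,u+h))$ about $u$. The linear term has mean zero, and the remainder is
$$\int_0^1(1-\theta)\,\frac{w_y(m,h)^2}{w_y(m,u+\theta h)}\,d\theta .$$
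The fraction lies between $0$ and $B\|h\|_1^2$. Its Lipschitz constant in $m$ is at most
$$\big(2w_+^2/w_-+w_+^3/w_-^2\big)\|h\|_1^2\le3B\|h\|_1^2.$$
Integrating proves both bounds. ∎

**Lemma 5** *Let $s\le t\le T$, and let $M$ and $M'$ be profiles on $[0,T]$ and $[0,t]$ respectively. Then*
$$W\big(\mathcal B_t(M')_s,\mathcal B_T(M)_s\big)\le C\Big(T-t+\sup_{u\le t}W(M_u,M'_u)\Big). \tag{10}$$
*With $M^{[\theta]}=(1-\theta)M+\theta M'$,*
$$F_t(M')-F_t(M)=\int_0^1\!\!\int_0^t\big\langle M'_s-M_s,\ \Lambda-\mathcal B_t(M^{[\theta]})_s\big\rangle\,ds\,d\theta. \tag{11}$$

*Proof.* Let $\mathbb E^0$ refer to a reference law under which $\xi$ is independent of $X$ and Poisson with intensity $ds\,\nu(dy)\,M_s(dm)$. The density of the true law is $L$, given by (5) with the appropriate horizon. This formula does not depend on the profile, because every $M_s$ has mean $\pi$.

With $\xi$ held fixed, put
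$$z(b)=\mathbb E^0\big[L\,\mathbf 1\{X(s)=b\}\mid X(0),\xi\big],\qquad Z=\|z\|_1,$$
so that $\mu_s=z/Z$.

To prove (10), let $f$ be 1-Lipschitz on probability vectors. We may assume $|f|\le2$. Then $\mathbb Ef(\mu_s)=\mathbb E^0[Zf(z/Z)]$, and $Zf(z/Z)$ is a 4-Lipschitz function of $z$. Couple the two reference lists with the same times and marks on $[0,t]$ and optimally coupled messages. From (5),
$$\|z-z'\|_1\le C^{|\xi|+1}\Big(T-t+\mathbf 1\{\xi\text{ has a point after }t\}+\sum\|m-m'\|_1\Big),$$
where the sum runs over the coupled points. The count $|\xi|$ is Poisson with mean $T$, and given the count the points are independent with uniform times. Taking expectations and using Kantorovich duality proves (10).

To prove (11), write $F_t=\mathbb E^0g(X,\xi)$ with $g=\phi(L)-\phi(Z)$, and note that $|g|\le C^{|\xi|+1}$. Under the reference law for $M^{[\theta]}$, the list consists of a Poisson$(t)$ number of independent points whose common law is affine in $\theta$. Termwise differentiation gives
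$$\frac{d}{d\theta}F_t(M^{[\theta]})=\iiint\mathbb E^0g\big(X,\xi\cup\{(s,y,m)\}\big)\,(M'_s-M_s)(dm)\,\nu(dy)\,ds .$$
The added point multiplies $L$ by $\alpha=w_y(X(s),m)$ and $Z$ by $\hat\alpha=w_y(\mu_s,m)$. The new value of $g$ is therefore
$$\alpha\phi(L)-\hat\alpha\phi(Z)+L\phi(\alpha)-Z\phi(\hat\alpha).$$
The first two terms are linear in $m$, so they integrate to zero against $M'_s-M_s$. The reference expectation of the last two is the true expectation of $\phi(\alpha)-\phi(\hat\alpha)$. This yields the integrand of (11). ∎

### 4.4. Information balance

In the experiment with profile $M$ on $[0,T]$, put
$$K_\delta(M)=I(X[0,\delta];\xi\mid X(0)).$$
The next result is the conservation law described in the introduction. At a fixed point of $\mathcal B_T$ its error term vanishes.

**Proposition 1** *Let $M$ be a profile with $M_0=\Lambda$ and $W(M_s,M_t)\le2\gamma|s-t|$, and put $N=\mathcal B_T(M)$. Suppose that $M_s,N_s$ are the laws of vectors $u_s,u'_s$ with $\mathbb E[u'_s\mid u_s]=u_s$, and that $V(s)=\mathbb E\|u'_s-u_s\|_1^2$ is measurable. Then*
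$$\limsup_{\delta\downarrow0}\Big|\frac{K_\delta(M)}\delta-r(M_T)\Big|\le\frac B2V(T)+3B\gamma\int_0^TV(s)\,ds .$$

*Proof.* On $[0,T-\delta]$ define the translate $M'_s=M_{s+\delta}$, and put $\Delta_s=M'_s-M_s$. We compare the two ways of shortening the window by $\delta$.

Removing the beginning gives, by the argument for (4),
$$F_T(M)=K_\delta(M)+F_{T-\delta}(M').$$
Removing the end gives, by (2),
$$F_T(M)-F_{T-\delta}(M)=\int_{T-\delta}^T\langle M_s,\Lambda-\mathcal B_s(M)_s\rangle\,ds=\delta\langle M_T,\Lambda-N_T\rangle+O(\delta^2).$$
The last step uses (10) and the Lipschitz property of $M$ and $N$, the latter from (7).

The two shortened experiments are compared by (11). By (10), $\mathcal B_{T-\delta}(M^{[\theta]})_s$ is within $O(\delta)$ of $N_s$, uniformly in $s$ and $\theta$. Hence (8) gives
$$F_{T-\delta}(M')-F_{T-\delta}(M)=\int_0^{T-\delta}\langle\Delta_s,\Lambda-N_s\rangle\,ds+O(\delta^2).$$
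Combining these three displays,
$$K_\delta(M)=\delta\langle M_T,\Lambda-N_T\rangle-\int_0^{T-\delta}\langle\Delta_s,\Lambda-N_s\rangle\,ds+O(\delta^2). \tag{12}$$

Most of this integral telescopes. Since $M_0=\Lambda$,
$$\int_0^{T-\delta}\langle\Delta_s,\Lambda\rangle\,ds=\delta\langle M_T-\Lambda,\Lambda\rangle+O(\delta^2).$$
By symmetry of the form,
$$2\langle\Delta_s,M_s\rangle=\langle M_{s+\delta},M_{s+\delta}\rangle-\langle M_s,M_s\rangle-\langle\Delta_s,\Delta_s\rangle .$$
The last term is $O(\delta^2)$ by (8), so
$$\int_0^{T-\delta}\langle\Delta_s,M_s\rangle\,ds=-\delta\,r(M_T)+O(\delta^2).$$
Now write $N_s=M_s+(N_s-M_s)$ in (12). We obtain
$$\frac{K_\delta(M)}\delta=r(M_T)-\langle M_T,N_T-M_T\rangle+\frac1\delta\int_0^{T-\delta}\langle\Delta_s,N_s-M_s\rangle\,ds+O(\delta).$$
The result follows from (9) and $W(M_{s+\delta},M_s)\le2\gamma\delta$. ∎

### 4.5. Results

Put $r_D(T)=r(M^D_T)$. By (1) this is nonincreasing in $D$, and we call its limit $r_\infty(T)$.

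**Theorem 1** *Consider any model satisfying Definitions 1 and 2, with known parameters and known initial labels. For every fixed $T>0$ and $D\ge1$, the forecast of Algorithm 1 satisfies*
$$\limsup_{n\to\infty}\big(\mathcal R_T(v^D)-R_n(T)\big)\le\varepsilon_D(T):=\frac{B(1+6\gamma T)\log k}{D}.$$
*Moreover $R_n(T)\to r_\infty(T)$, and $r_D(T)-r_\infty(T)\le\varepsilon_D(T)$.*

*Proof.* By Lemmas 2 and 3, $\mathcal R_T(v^D)\to r_D(T)$. In particular $\limsup_nR_n(T)\le r_D(T)$.

For the lower bound, (6) provides a round $d<D$ with
$$\frac B2V_d(T)+3B\gamma\int_0^TV_d(s)\,ds\le\varepsilon_D(T).$$
Apply Lemma 1 to the list $\xi_1^d$. By Lemmas 2 and 3, the pair $(X_1,\xi_1^d)$ converges in total variation to the experiment with profile $M^d$. Mutual information is a supremum over finite partitions, so it is lower semicontinuous under this convergence, also conditionally on the finitely valued $X_1(0)$. Thus for every $0<\delta<T$,
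$$\liminf_nR_n(T)\ge K_\delta(M^d)/\delta .$$
The profile $M^d$ satisfies the hypotheses of Proposition 1 with $(u_s,u'_s)=(m^d_s,m^{d+1}_s)$. Letting $\delta\downarrow0$ gives
$$\liminf_nR_n(T)\ge r_d(T)-\varepsilon_D(T)\ge r_D(T)-\varepsilon_D(T).$$
This proves the first claim. The upper and lower bounds hold for every $D$, which gives the others. ∎

In Example 1, inequality (1) turns this into a statement about the clustering variables of [1]:
$$\limsup_{n\to\infty}\mathbb E\Big(\mathbb P(C_{12}(T)=1\mid\mathcal F_T)-\sum_{a\ne0}b_1(T)(a)\,b_2(T)(a)\Big)^2\le\frac{4w_+\,\varepsilon_D(T)}{c^2\int_0^1(f_1-f_0)^2}.$$
This holds for all $p,q,c>0$ and every fixed number of clusters.

## 5. EXTENSIONS

### 5.1. Individual labels and earlier times

We next show that revealing distant label paths on the tree adds nothing. This property is called boundary irrelevance in [15], and it is the one which can fail in static models [8].

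**Theorem 2** *In the setting of Theorem 1, suppose that $w_y$ is invertible for a set of marks of positive measure. Then for every $s\in[0,T]$,*
$$\lim_{D\to\infty}\limsup_{n\to\infty}\mathbb E\big\|\mathbb P(X_1(s)=\cdot\mid\mathcal F_T)-b_1(s)\big\|_1=0 .$$

*Proof.* Let $\bar{\mathcal G}_d$ be generated by all the fields $\mathcal G_0,\mathcal G_1,\dots$ together with the paths of all vertices at depth at least $d$. Put $\bar m^d_s=\mathbb P(X(s)=\cdot\mid\bar{\mathcal G}_d)$. These fields decrease in $d$. By forward and backward martingale convergence, $m^d_s\to m_s$ and $\bar m^d_s\to\bar m_s$ almost surely and in $L^1$. The limits are posteriors given nested fields, with $\bar m_s$ the better informed.

By Lemma 3, both sequences obey the recursion defined by $\Gamma$. This recursion is continuous in the finitely many messages of the children, and the law of a child's subtree is equivalent to that of the tree. Both limits therefore obey it too. Their laws $M$ and $\bar M$ are fixed points of $\mathcal B_T$ which satisfy (7) and equal $\Lambda$ at time $0$.

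*Step 1: the final time.* Apply Lemma 3 with $\tau$ the larger limiting field. The list of children's messages $\bar m$ is sufficient for records which also determine the list of messages $m$. Hence $K_\delta(\bar M)\ge K_\delta(M)$. Proposition 1 with $V=0$ then gives $r(\bar M_T)\ge r(M_T)$.

On the other hand, with primes denoting an independent tree, (1) gives
$$r(M_T)-r(\bar M_T)=\tfrac12\,\mathbb E\int\ell\big(w_y(\bar m_T,\bar m'_T),w_y(m_T,m'_T)\big)\,d\nu .$$
So $w_y(\bar m_T,\bar m'_T)=w_y(m_T,m'_T)$ almost surely, for almost every $y$. Conditioning on the first tree and on $X'(0)=b$ shows that
$$w_y\big(\bar m_T-m_T,\ \exp(TQ)(b,\cdot)\big)=0\quad\text{for every }b.$$
The matrix $\exp(TQ)$ is invertible, and we may choose $y$ with $w_y$ invertible. Thus $\bar m_T=m_T$ almost surely.

*Step 2: earlier times.* With positive probability the root has exactly one child. Let its time be $s$, its mark be $y$ and its two messages be $m'_s,\bar m'_s$. On this event
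$$m_T\ \propto\ \exp(s\tilde Q)(X(0),\cdot)\ \operatorname{diag}(w_ym'_s)\ \exp((T-s)\tilde Q),$$
and the same holds with bars. The first factor has positive entries by irreducibility, and the last is invertible. Step 1 therefore forces $w_y\bar m'_s\propto w_ym'_s$, and hence $\bar m'_s=m'_s$ whenever $w_y$ is invertible.

On this event the joint law of the time, mark and subtree is equivalent to the product of Lebesgue measure, $\nu$ and the tree law. So $\mathbb E\|\bar m_s-m_s\|_1=0$ for almost every $s$. By (7) this holds for every $s$.

*Step 3: finite $n$.* Let $U$ be the set of series at distance less than $D$ from series 1. Let $\bar{\mathcal F}$ add to $\mathcal F_T$ the paths outside $U$. Given $\bar{\mathcal F}$, the paths in $U$ are distributed as independent chains from their initial labels, reweighted by the factors $w_{y_e}$ of the measurements meeting $U$ and by
$$\exp\Big(-\frac1n\sum_{\{i,j\}\cap U\ne\varnothing}\int_0^T\!\!\int w_y(x_i(t),x_j(t))\,\nu(dy)\,dt\Big).$$
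Let $\hat\pi_t$ be the empirical law of the $n$ true labels. Uniformly over the paths in $U$, the exponent differs from $-\sum_{i\in U}\int_0^T\kappa(x_i(t))dt$ by at most
$$w_+|U|\int_0^T\|\hat\pi_t-\pi\|_1\,dt+2w_+T|U|^2/n .$$
This tends to zero in probability. After that replacement, summing out a tree neighbourhood from its leaves gives exactly $\bar m^D_s$.

Since $b_1(s)$ is $\mathcal F_T$-measurable, Jensen's inequality and Lemma 2 give
$$\limsup_n\mathbb E\big\|\mathbb P(X_1(s)=\cdot\mid\mathcal F_T)-b_1(s)\big\|_1\le\mathbb E\|\bar m^D_s-m^D_s\|_1 .$$
By Step 2 the right side tends to zero as $D\to\infty$. ∎

In particular, giving each series its most probable label under $b_i(s)$ attains, in the same double limit, the best possible expected fraction of correct labels. In Example 1 the hypothesis always holds, since $w_y$ is invertible whenever $f_1(y)\ne f_0(y)$.

### 5.2. The problem without labels

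Let $r_{\max}$ be the risk of the constant forecast $w_y(\pi,\pi)$. By Observation 1, $r_\infty(T)$ is nondecreasing, with a limit $r^*\le r_{\max}$. The comparison below is a continuous-time form of Birch's entropy bounds [16]; Theorem 1 identifies the limit.

**Theorem 3** *Under Definitions 1 and 2, for every $T>0$ and $D\ge1$,*
$$r_D(T)-\varepsilon_D(T)\le r^*\le\liminf_nR_n^\circ(T)\le\limsup_nR_n^\circ(T)\le r_\infty(T)+\frac{\log k}T .$$
*Furthermore*
$$\lim_{T\to\infty}\limsup_{n\to\infty}\Big|\frac{I(\mathbf X;Y_T)}{nT}-r^*\Big|=0 .$$

*Proof.* The first inequality follows from Theorem 1. For $t\ge T$, Observation 1 gives $R_n(t)\le R_n^\circ(t)\le R_n^\circ(T)$, which yields the second. By (3),
$$(n-1)\int_0^T(R_n^\circ-R_n)=I(\mathbf X(0);Y_T)\le n\log k .$$
The integrand is nonincreasing, which yields the last inequality.

The same display shows that $I(\mathbf X;Y_T)$ is within $n\log k$ of $I_T$. By bounded convergence $I_T/n\to\int_0^Tr_\infty$. Dividing by $T$ proves the final claim. ∎

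Thus $r^*$ is both the long-run optimal risk and the information rate of the unlabelled problem. It lies between $r_D(T)-\varepsilon_D(T)$ and $r_D(T)+(\log k)/T$, so a tree of finite depth determines it to any accuracy.

An observer with no labels and unlimited computation can beat the constant forecast in the long run exactly when $r^*<r_{\max}$. Given the initial labels, Algorithm 1 has limiting risk at most $r^*+\varepsilon_D(T)$ at every fixed horizon.

### 5.3. Tracking below the Kesten–Stigum threshold

Let each label be redrawn uniformly at rate 1. Take a single mark, with $w(a,a)=2\beta$ and $w(a,b)=\beta$ for $a\ne b$. For this model the continuous-time limit of the threshold in [5] is $\beta=k(k+1)$.

**Proposition 2** *In this model, if $k\ge6$ and $\beta\ge20k\log(30k)$, then $r^*\le0.8\,r_{\max}$.*

*Proof.* Since $\phi(1+x)\le x+x^2/2$ for $x\ge0$,
$$r_{\max}=\frac\beta2\Big(\frac{2\log2}k-\phi(1+1/k)\Big)\ge0.15\,\beta/k .$$
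Let $T$ be an integer and let $G$ record all labels at the multiples of $1/10$ in $[0,T]$. Then
$$I_T\le H(G\mid\mathbf X(0))+I(\mathbf X;Y_T\mid G).$$
A label changes between consecutive grid times with probability at most $1/10$. By Fano's inequality, the first term is at most $nT\log(10ek)\le nT\log(30k)$.

The second term is at most the expected relative entropy between the law of $Y_T$ given $\mathbf X$ and the Poisson law with labels frozen at the latest grid time. A pair is together at that grid time and apart at the current time with probability at most $0.2/k$. By stationarity the opposite change has the same probability. Since $\ell(\beta,2\beta)+\ell(2\beta,\beta)=\beta\log2$, the second term is at most
$$\frac{nT}2\cdot\frac{0.2}k\,\beta\log2\le0.07\,nT\beta/k .$$
Dividing by $nT$ and taking limits gives $r^*\le\log(30k)+0.07\beta/k\le0.12\beta/k$. ∎

So, from a labelled start and with enough rounds, a linear time algorithm keeps a fixed advantage at arbitrarily late fixed horizons. It does so with fewer measurements than the Kesten–Stigum threshold requires, by a factor of order $k/\log k$.

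### 5.4. Limitations

We give no efficient algorithm for an unlabelled start; Theorem 3 only identifies the statistical limit of that problem. We also take $n\to\infty$ before $T\to\infty$, and make no claim for horizons such as a power of $n$.

Our series move independently, so the chain of [1] which splits and merges whole clusters is not covered. We expect this distinction to matter. Merging every cluster erases the labelled start, and a rapid succession of splits then recreates something close to the static problem.

## 6. CONCLUSIONS

For sparse dynamic block models with independent stationary labels and bounded likelihood ratios, we have shown that belief propagation from a labelled start asymptotically reproduces the exact filter at every fixed horizon. The statistical value of the initial labels vanishes as the horizon grows, yet they suffice to make optimal prediction possible in linear time.

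Natural next steps are a guarantee which is uniform over very long horizons, and a treatment of similarities computed from a common window of returns, where different pairs are no longer measured independently.
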